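# How the number of nodes enters the NMF problem: a logarithmic criterion and a phase transition for rank-$K$ networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega$ be an $n\times n$ symmetric, non-negative, irreducible matrix of rank $K$ with $m$ negative eigenvalues. A network with edge probabilities $\Omega$ has a Degree-Corrected Mixed-Membership (DCMM) form exactly when $\Omega=ZPZ'$ for non-negative $Z\in\mathbb R^{n,K}$ and $P\in\mathbb R^{K,K}$. The known criterion for $m\le K/2$ asks that a signal strength be at most $1/(K-1)$, whatever $n$ is. We study the dependence on $n$.

For $m\le K/2$, we show that signal strength $(\sqrt{2\log\Lambda}+C)^{-2}$ is admissible, where $\Lambda\le n$ has order $n/K$ in balanced models. The constant 2 is exact. For Gaussian latent positions with $m\le K/2$, $n/K\to\infty$ and a mild balance condition on the eigenvalues, solvability has a sharp phase transition at $1/(2\log(n/K))$. For every $m$ and every $n\ge 2K$, we also determine the worst-case threshold up to absolute constants. The main tool is a theorem on rotating vectors into a small cube, with the optimal leading constant.

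## 1 Introduction

Let $n\ge K\ge2$ and $0\le m\le K-1$. Let $\Omega\in\mathbb R^{n,n}$ be symmetric, non-negative and irreducible, with rank $K$ and $m$ negative eigenvalues. Jin [7] posed the following non-negative matrix factorization (NMF) problem:

$$\text{find non-negative } Z\in\mathbb R^{n,K}\text{ and }P\in\mathbb R^{K,K}\text{ with }\Omega=ZPZ'. \tag{1.1}$$

**Definition 1.1** *We call $\Omega$ solvable if such a pair $(Z,P)$ exists.*

### 1.1 Rank-$K$ models and the DCMM model

In a rank-$K$ network model, edges appear independently with probabilities $\Omega(i,j)$. The DCMM model requires in addition that $\Omega=\Theta\Pi P\Pi'\Theta$. The positive diagonal matrix $\Theta$ holds degree parameters, the rows of $\Pi$ are membership weights, and $P\ge0$ describes how the $K$ communities connect.

Normalizing the rows of $Z$ shows that a DCMM form exists if and only if $\Omega$ is solvable. Thus (1.1) asks how much generality is lost by using the interpretable model. The question is taken up again in [8, 9].

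### 1.2 Earlier results

Jin [7] proved that $\Omega$ is solvable if $m\le K/2$ and the latent positions lie in a suitable circular cone whose half-angle has squared tangent $1/(K-1)$. This extends a criterion for $m=0$; see [15, Theorem 3.137] and [16]. The version for the normalized matrix in [9, Theorem 1.1] has the same constant. For $m>K/2$, the condition in [7] is more restrictive, and is linked to an inverse eigenvalue problem [8]. Kokol Bukovšek and Šmigoc [10] showed that $\Omega$ becomes solvable once its Perron eigenvalue is increased sufficiently.

A cone criterion factorizes all points of the cone at once, and $1/(K-1)$ is optimal for that task. A network supplies only $n$ points. The criterion therefore leaves open whether, with many communities, a general rank-$K$ model has a DCMM form only when its signal is as weak as $1/K$.

### 1.3 Results and contributions

We show that for balanced models the relevant quantity is $2\log(n/K)$, twice the logarithm of the number of nodes per community.

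- Theorem 2.1 is a deterministic sufficient condition that can be read off the eigenvectors. For $m\le K/2$ it has no factor of $K$.
- Theorem 2.2 gives a matching converse and a sharp phase transition for Gaussian latent positions. It assumes $n/K\to\infty$, and the solvable side assumes $m\le K/2$ and a balanced spectrum.
- Theorem 2.3 finds the order of the best cone condition for all $(n,K,m)$ with $n\ge2K$. For $m\le K/2$, the order $1/K$ is correct only when $n$ is exponentially large in $K$.

The constructions rest on a rotation theorem (Theorem 2.4). Its order of magnitude is not new. For a single direction it goes back to Spencer [17] and Gluskin [4], and for a full basis a bound of the form $C\sqrt{\log(2\Lambda)}$ appears in [19]. An unspecified factor $C$ cannot locate a phase transition, so we prove the bound $\sqrt{2\log\Lambda}+C$.

Two ideas in that proof have precedents. Mixing a few bad vectors into many good ones is due to Olevskii [13]; see also [2]. Controlling the norms left in the unused subspace also appears in Sun [18]. Our additions are a nearly isotropic way of drawing good vectors, and an absorption step built on regular simplices. Together they preserve the leading constant.

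**Notation.** Put $q=K-m$ and $p=q-1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semi-definite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Main results on NMF

Every $\Omega$ as above can be written as

$$\Omega(i,j)=\theta_i\theta_j\big[1+(x_i^+)'x_j^+-(x_i^-)'x_j^-\big],\qquad x_i=(x_i^+,x_i^-)\in\mathbb R^p\times\mathbb R^m, \tag{2.1}$$

where $\theta_i>0$ and the vectors $(1,x_i)$ span $\mathbb R^K$. For instance, let $\lambda_1>\lambda_2\ge\dots\ge\lambda_K$ be the nonzero eigenvalues, with orthonormal eigenvectors $\xi_k$ and $\xi_1>0$. Then we may take

$$\theta_i=\sqrt{\lambda_1}\,\xi_1(i),\qquad x_i(k)=\sqrt{|\lambda_{k+1}|/\lambda_1}\;r_i(k),\qquad r_i(k)=\xi_{k+1}(i)/\xi_1(i). \tag{2.2}$$

Solvability does not depend on the $\theta_i$. In this notation, the cone condition of [7] is $\max_i\|x_i\|^2\le1/(K-1)$.

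### 2.1 A deterministic criterion

**Definition 2.1** *For $\rho>0$ and $\Lambda\ge1$, the representation (2.1) has type $(\rho,\Lambda)$ if*

$$\max_i\|x_i^+\|^2+\max_i\|x_i^-\|^2\le\rho\qquad\text{and}\qquad\sum_{i=1}^nx_ix_i'\preceq\rho\Lambda I .$$

We call $\rho$ the signal strength. The choice $\Lambda=n$ is always allowed. If the $x_i$ are spread evenly over $K-1$ dimensions, we can take $\Lambda$ of order $n/K$. The theorems of this section are proved in the supplement.

**Theorem 2.1** *There are absolute constants $c,C>0$ such that a matrix $\Omega$ with a representation of type $(\rho,\Lambda)$ is solvable in each of the following cases.*

*(a) $m\le K/2$ and $\rho\,(\sqrt{2\log\Lambda}+C)^2\le1$. Here $P$ can be taken to be a permutation matrix, equal to $I_K$ if $m=0$.*

*(b) $m$ is arbitrary and $\rho\log(e\Lambda)\le c\,(K-m)/K$.*

### 2.2 A phase transition

Let $g_1,\dots,g_n$ be independent $N(0,I_{K-1})$ vectors. Let $M=\mathrm{diag}(\mu_1,\dots,\mu_{K-1})$ be non-singular with $m$ negative entries, and consider

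$$\Omega(i,j)=\theta_i\theta_j(1+g_i'Mg_j),\qquad\theta_i>0. \tag{2.3}$$

Almost surely, this matrix has rank $K$ and $m$ negative eigenvalues. If it has a negative entry, it is not solvable. Define

$$S=\sum_k|\mu_k|,\qquad K_e=\frac{S}{\max_k|\mu_k|},\qquad S^*=\frac1{K-m}\Big(\sum_{\mu_k<0}\sqrt{|\mu_k|}\Big)^2 .$$

The number $K_e\in[1,K-1]$ is an effective rank. Our balance condition is

$$\log(K/K_e)=o(\log(n/K)). \tag{2.4}$$

When $n/K\to\infty$, it holds if the $|\mu_k|$ are of the same order. It holds for every spectrum if $K=n^{o(1)}$.

**Theorem 2.2** *Fix $\epsilon\in(0,1)$. In model (2.3), let $K,m,M$ vary with $n$ so that $n/K\to\infty$. The following hold with probability tending to 1.*

*(a) Suppose (2.4) holds and $2S\log(n/K)\le1-\epsilon$. Then $\Omega=Z_1Z_2'$ for non-negative $Z_1,Z_2\in\mathbb R^{n,K}$. If also $m\le K/2$, then $\Omega$ is solvable, with $P=I_K$ when $m=0$.*

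*(b) Suppose $2S\log(n/K)\ge1+\epsilon$. Then no such $Z_1,Z_2$ exist, so $\Omega$ is not solvable. Moreover, $\Omega\ne ZZ'$ for every non-negative $Z$, with any number of columns.*

*(c) If $2S^*\log(n/K)\ge1+\epsilon$, then $\Omega$ is not solvable.*

**Remark 1** (*A law for the eigenvalues*). Let all $\theta_i$ be equal, let $S\le1$, and put $G=[g_1,\dots,g_n]'$. The singular values of $n^{-1/2}[\mathbf 1,G]$ tend to 1, so $\sum_{k\ge2}|\lambda_k|/\lambda_1=(1+o(1))S$ in probability. Under (2.4) and $m\le K/2$, the transition therefore occurs at

$$|\lambda_2|+\dots+|\lambda_K|=\frac{\lambda_1}{2\log(n/K)} .$$

**Remark 2** (*Sharpness of Theorem 2.1*). Take all $|\mu_k|$ equal, $K-1\ge\log^2n$ and $n/K\to\infty$. Section D shows that, with probability tending to 1, the model has type $((1+o(1))S,\,9n/(K-1))$. By Theorem 2.2(b), the constant 2 in Theorem 2.1(a) cannot be lowered. By parts (b) and (c), the bound in Theorem 2.1(b) has the right order. The unsolvable matrices near these thresholds have $\rho<1$, so all their entries are positive.

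**Remark 3.** For $m=0$ the transition is abrupt. Below it, $\Omega=ZZ'$ with the fewest possible non-negative columns. Above it, no number of columns is enough.

### 2.3 The best cone condition for given $(n,K,m)$

We now drop all balance assumptions. Let $\rho^*(n,K,m)$ be the supremum of those $\rho\in(0,1)$ for which every matrix (2.1) with $\max_i\|x_i\|^2\le\rho$ is solvable.

**Theorem 2.3** *For all $K\ge2$, $0\le m\le K-1$ and $n\ge2K$,*

$$\frac1{\rho^*(n,K,m)}\asymp\min\{K,\log n\}+\frac K{K-m}\min\{K,\log(n/K)\},$$

*with absolute implied constants. If in addition $K/\log n\to\infty$, then $\rho^*(n,K,0)=(1+o(1))/(2\log n)$.*

### 2.4 Rotating $n$ vectors into a small cube

**Theorem 2.4** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge1$, and let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$ and $\sum_ix_ix_i'\preceq\Lambda I$. Then $\mathbb R^d$ has an orthonormal basis $u_1,\dots,u_d$ with*

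$$\sqrt d\,|x_i'u_j|\le\sqrt{2\log\Lambda}+C_0\qquad\text{for all }i,j .$$

A random basis and a union bound give about $\sqrt{2\log(nd)}$. In Theorem 2.2, such a bound reaches the threshold only when $K=n^{o(1)}$. It loses a constant factor when $K$ is a fixed power of $n$, and an unbounded factor when $K=n^{1-o(1)}$.

## 3 Rank-$K$ networks with many communities

The argument in [7] that rank-$K$ models have a DCMM form treats $K$ as fixed and the $\|r_i\|$ as bounded. Orthonormality gives $\sum_i\xi_1(i)^2r_ir_i'=I_{K-1}$, so for growing $K$ the natural size of $\|r_i\|^2$ is $K$. Let $\delta=\max_{k\ge2}|\lambda_k|/\lambda_1$.

**Corollary 3.1** *Suppose $\|r_i\|^2\le AK$ and $\xi_1(i)^2\ge1/(Bn)$ for all $i$, where $A,B\ge1$. The model has a DCMM form with $K$ communities if*

$$K\delta\le\frac{c\,(1-m/K)}{A\log(eBn/K)} .$$

**Proof.** In (2.2), we have $\|x_i\|^2\le AK\delta$. Also $\sum_ir_ir_i'\preceq BnI$, so $\sum_ix_ix_i'\preceq\delta BnI$. The representation thus has type $(2AK\delta,Bn/K)$, and Theorem 2.1(b) applies. ∎

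To interpret $K\delta$, consider $K$ equal blocks in which edges within a block are $1+\eta$ times as likely as edges across blocks. Then $\delta=\eta/(K+\eta)$, so $K\delta$ measures the relative contrast.

For bounded $A,B$ and $m\le K/2$, the cone condition covers contrasts of order $1/K$. Corollary 3.1 covers contrasts of order $1/\log(en/K)$, which does not tend to zero if $n/K$ stays bounded. The degree heterogeneity parameter $B$ enters only through its logarithm.

## 4 Discussion

When $K$ is much larger than $\log n$, the DCMM model is far broader than the cone condition indicates. Theorem 2.2 identifies where this breadth ends for balanced Gaussian models with $m\le K/2$.

We have not optimized the absolute constants, so the explicit condition of [7] remains preferable to Theorem 2.1 for small $K$. We do not determine the exact threshold for (1.1) when $m>K/2$ or when $n/K$ is bounded. Finally, as in [7], the factors need not contain pure nodes, so existence does not imply identifiability.

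# Supplement

We use standard matrix facts [6] and the following concentration bounds [11]. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ under the standard Gaussian law, and at most $2e^{-cdt^2}$ on the unit sphere of $\mathbb R^d$. A uniform unit vector $u\in\mathbb R^d$ satisfies $\mathbb Ee^{x'u}\le e^{\|x\|^2/(2d)}$.

Throughout, $b=1+\sqrt{2\log\Lambda}$. For absolute constants $A\ge1$ and $k\ge0$,

$$(1+A/b)\Big(\sqrt{2\log(A\Lambda b^k)}+A\Big)\le b+C. \tag{S}$$

This follows from $2\log(A\Lambda b^k)\le b^2+2kb+2\log A$.

## A Proof of Theorem 2.4

We first show how to draw one good vector without favoring any direction.

**Lemma A.1** *Let $0<\epsilon\le1/4$, $j\ge12\epsilon^{-4}$, $\Lambda\ge1$ and $t=\sqrt{2\log(4\Lambda/\epsilon)}$. Suppose finitely many $z_i\in\mathbb R^j$ satisfy $\|z_i\|\le1$ and $\sum_iz_iz_i'\preceq\Lambda I$. There is a random unit vector $v$ such that $\mathbb Evv'\succeq(1-3\epsilon)I/j$ and, almost surely,*

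$$\sqrt j\,|z_i'v|\le(t+2)/\sqrt{1-2\epsilon}\qquad\text{for all }i .$$

**Proof.** Consider any density proportional to $e^{-\|g\|^2/2}\psi(g)$, with $\psi$ even and log-concave. It has two properties.

(i) For a unit vector $w$, the variable $|w'g|$ is stochastically at most $|N(0,1)|$. Indeed, marginals of log-concave functions are log-concave [14]. So the density of $w'g$ is the normal density times an even function that is non-increasing on $[0,\infty)$.

(ii) $\mathrm{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ for smooth $f$, by the Brascamp–Lieb inequality [3].

Define $h(s)=1$ for $|s|\le t$, $h(s)=\cos^2(|s|-t)$ for $t<|s|<t+\pi/2$, and $h(s)=0$ otherwise. This function is even and log-concave, with a Lipschitz derivative. Put $\phi=-\log h$ where $h>0$. Then $\phi''=0$ for $|s|<t$, and $h\phi''=2$ for $t<|s|<t+\pi/2$.

Let $g$ have density

$$\varrho(g)=e^{-V(g)}\ \propto\ e^{-\|g\|^2/2}\prod_ih(z_i'g).$$

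Write $\mathbb E_i$ for expectation under the density with the $i$-th factor removed. By (i), under that density $|z_i'g|>t$ has probability at most $\tau=e^{-t^2/2}=\epsilon/(4\Lambda)$. Hence

$$\mathbb E\,\phi''(z_i'g)\le\frac{2\,\mathbb E_i1\{|z_i'g|>t\}}{\mathbb E_ih(z_i'g)}\le\frac{2\tau}{1-\tau}\le\frac\epsilon\Lambda .$$

Fix a unit vector $w$. The density $\varrho$ has a Lipschitz gradient, and its derivatives decay rapidly. So $\int\partial_w^2\varrho=0$ and $\int(w'g)\,\partial_w\varrho=-1$. These identities give

$$\mathbb E(\partial_wV)^2=\mathbb E\,\partial_w^2V=1+\sum_i(z_i'w)^2\,\mathbb E\phi''(z_i'g)\le1+\epsilon,\qquad\mathbb E[(w'g)\,\partial_wV]=1 .$$

By the Cauchy–Schwarz inequality, as in the Cramér–Rao bound, $\mathbb E(w'g)^2\ge1-\epsilon$. By (i), $\mathbb E(w'g)^2\le1$ and $\mathbb E(w'g)^4\le3$.

Thus $(1-\epsilon)j\le\mathbb E\|g\|^2\le j$, and (ii) gives $\mathrm{Var}\|g\|^2\le4j$. The event

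$$\mathcal A=\{(1-2\epsilon)j\le\|g\|^2\le(1+\epsilon)j\}$$

therefore fails with probability at most $4/(\epsilon^2j)\le\epsilon^2/3$. By Cauchy–Schwarz, $\mathbb E[(w'g)^21_{\mathcal A^c}]\le\epsilon$.

Let $v$ be $g/\|g\|$ conditioned on $\mathcal A$. Then $j\,\mathbb E(w'v)^2\ge(1-2\epsilon)/(1+\epsilon)\ge1-3\epsilon$. The almost sure bound holds because $|z_i'g|\le t+\pi/2$. ∎

We now prove Theorem 2.4 by induction on $d$. Below, $d_0,C_1,C_2$ are absolute constants that do not depend on $C_0$. If $d\le d_0$, any basis works once $C_0\ge\sqrt{d_0}$.

Let $d>d_0$. Vectors with $\|x_i\|\le d^{-1/2}$ satisfy the conclusion in every basis, so we discard them. Taking traces then gives $n\le\Lambda d^2$.

If $\log\Lambda\ge\log^2d$, a uniformly random basis has, with positive probability,

$$\max_{i,j}\sqrt d\,|x_i'u_j|\le\sqrt{2\log(4\Lambda d^3)}\le\sqrt{2\log\Lambda}+4 .$$

So assume $\log\Lambda<\log^2d$, and set

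$$L=\lceil16b^2\rceil,\qquad D=\lfloor d/L\rfloor,\qquad k=\lceil D/(4L)\rceil .$$

Both $L$ and $\log n$ are at most $C\log^2d$. Hence all estimates below that need $d$ large hold uniformly for $d>d_0$. In particular, $d/D\le2L$.

**Step 1: a tensor decomposition.** Let $f_0,\dots,f_L\in\mathbb R^L$ be unit vectors with $f_l'f_{l'}=-1/L$ for $l\ne l'$. Let $\mathcal F$ consist of these vectors and the standard basis $e_1,\dots,e_L$.

Identify $\mathbb R^d$ with $(\mathbb R^L\otimes\mathbb R^D)\oplus\mathbb R^{d-LD}$ by a uniformly random isometry. For $f\in\mathcal F$, define $x_{i,f}\in\mathbb R^D$ by $x_{i,f}'v=x_i'(f\otimes v)$. Let $x_i^0$ be the component of $x_i$ in the last summand.

The projection of $x_i$ on a random $s$-dimensional subspace has norm at most $\sqrt{s/d}+d^{-1/3}$, except with probability $2e^{-cd^{1/3}}$. By a union bound, we can fix the isometry so that for all $i$ and $f$,

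$$\|x_{i,f}\|\le\sigma:=(1+1/L)\sqrt{D/d},\qquad\|x_i^0\|^2\le k/d .$$

The $(2L+1)n$ vectors $z=x_{i,f}/\sigma$ have norm at most 1. They satisfy $\sum_zzz'\preceq(2L+1)\Lambda\sigma^{-2}I\preceq6L^2\Lambda I$.

**Step 2: most of a basis of $\mathbb R^D$.** We construct subspaces $\mathbb R^D=W_D\supset W_{D-1}\supset\dots\supset W_k$ with $\dim W_j=j$. Let $\Pi_j$ be the projection on $W_j$, and put

$$R_j(z)=(D/j)\,\|\Pi_jz\|^2 .$$

We stop early if some $R_j(z)$ exceeds $1+1/L$. Otherwise, for $j>k$, apply Lemma A.1 in $W_j$ to the vectors $\Pi_jz/\sqrt{(1+1/L)j/D}$. Use $\epsilon=1/(48L^2)$, and use $24L^3\Lambda$ in place of $\Lambda$. This is allowed because $D/j\le4L$ and $k\ge12\epsilon^{-4}$.

Draw the resulting unit vector $v_j$, and set $W_{j-1}=W_j\cap v_j^\perp$. By (S), there is a deterministic $B\le b+C$ such that

$$\sqrt D\,|z'v_j|\le B,\qquad\mathbb E[D(z'v_j)^2\mid\text{past}]\ge(1-3\epsilon)R_j(z).$$

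Now

$$R_{j-1}(z)-R_j(z)=\frac{R_j(z)-D(z'v_j)^2}{j-1}.$$

This increment has conditional mean at most $6\epsilon/k$, and differs from that mean by at most $B^2/k$. The conditional means add up to at most $6\epsilon D/k\le1/(2L)$.

Apply Azuma's inequality to the centered increments of the stopped process. At any given time, their sum exceeds $1/(2L)$ with probability at most

$$\exp\Big(-\frac{k^2}{8L^2DB^4}\Big)\le\exp\Big(-\frac D{128L^4B^4}\Big).$$

The sum of these probabilities over all $z$ and all times is less than 1. Since $R_D(z)\le1$, there is an outcome in which every $R_j(z)$, $k\le j\le D$, is at most $1+1/L$. Fix such an outcome. For all $i$, all $f\in\mathcal F$ and $k<j\le D$,

$$\sqrt d\,|x_i'(f\otimes v_j)|\le b+C_1,\qquad\|\Pi_kx_{i,f}\|^2\le(1+1/L)^3k/d\le1.2\,k/d. \tag{A.1}$$

**Step 3: the remaining subspace.** Let $E=(\mathbb R^L\otimes W_k)\oplus\mathbb R^{d-LD}$ and $d_1=\dim E$. Then

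$$d/(8L)\le Lk\le d_1\le D/4+2L\le D-k .$$

By (A.1), the projection of $x_i$ on $E$ has squared norm at most $(1.2L+1)k/d\le2d_1/d$. Divide these projections by $\sqrt{2d_1/d}$, and apply the induction hypothesis with $4L\Lambda$ in place of $\Lambda$. By (S), we obtain an orthonormal basis of $E$ whose members $w$ satisfy

$$\sqrt d\,|x_i'w|\le\sqrt2\,(b+C_2+C_0). \tag{A.2}$$

**Step 4: absorption.** Since $d_1\le D-k$, we can match each $w$ with its own $v_j$. For a matched pair, take

$$u_l=\sqrt{\frac L{L+1}}\;f_l\otimes v_j+\frac w{\sqrt{L+1}},\qquad0\le l\le L .$$

These vectors form an orthonormal basis of $(\mathbb R^L\otimes v_j)\oplus\mathbb Rw$. For an unmatched $v_j$, take $e_1\otimes v_j,\dots,e_L\otimes v_j$. Together, all these vectors form an orthonormal basis of $\mathbb R^d$.

By (A.1), (A.2) and $\sqrt L\ge4b\ge4$, each member $u$ satisfies

$$\sqrt d\,|x_i'u|\le b+C_1+\tfrac12(1+C_2+C_0).$$

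This is at most $\sqrt{2\log\Lambda}+C_0$ if $C_0\ge3+2C_1+C_2$. Taking $C_0=\max\{\sqrt{d_0},\,4,\,3+2C_1+C_2\}$ closes the induction. ∎

## B Proof of Theorem 2.1

We may take all $\theta_i=1$. Applying one orthogonal matrix to all $x_i^+$, and another to all $x_i^-$, leaves $\Omega$ unchanged. The next lemma distributes the constant coordinate among the positive coordinates.

**Lemma B.1** *Let $s>0$ and $\beta=(\beta_0,\dots,\beta_p)\ge0$ satisfy $\|\beta\|+2s\le1$. There is an orthogonal $H\in\mathbb R^{q,q}$ with the following property. For every $x\in\mathbb R^p$ with $\|x\|\le s$, the vector $t=H(1,x)$ satisfies $t(j)\ge\beta_j-|x(j)|$ for $0\le j\le p$, where $x(0)=0$.*

**Proof.** Let $w=(\beta_0+s,\beta_1,\dots,\beta_p)$, so that $\|w\|\le1-s$. Write $w/\|w\|=(a_0,a)$. Direct multiplication shows that

$$H=\begin{pmatrix}a_0&-a'\\a&I-aa'/(1+a_0)\end{pmatrix}$$

is orthogonal. We have $t(0)\ge a_0-s\ge\beta_0$. For $j\ge1$, we have $t(j)\ge a_j(1-s)-|x(j)|\ge\beta_j-|x(j)|$. ∎

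### B.1 Part (a)

**Lemma B.2** *Suppose $m\le p$, and the $x_i$ satisfy the inequalities of Definition 2.1 with $\rho=1$. After separate orthogonal transformations of $\mathbb R^p$ and $\mathbb R^m$, there is $\beta\in\mathbb R^p$ with $\|\beta\|\le b+C$ and*

$$|x_i^+(j)|+|x_i^-(j)|\le\beta_j\qquad\text{for all }i\text{ and }1\le j\le p .$$

*Here $x_i^-(j)=0$ for $j>m$.*

**Proof.** Assume $p\ge1$. Adding $2/\sqrt p$ to each $\beta_j$ takes care of the vectors with $\|x_i\|\le p^{-1/2}$. After discarding them, $n\le2\Lambda p^2$. Put $\rho_\pm=\max_i\|x_i^\pm\|^2$, and let $p_0$ be a large absolute constant.

*Case 1: $p\le p_0$ or $\log\Lambda\ge\log^2p$.* Use two independent uniformly random orthogonal matrices. Then $x_i^+(j)\pm x_i^-(j)$ is sub-Gaussian with variance proxy $\sigma_j^2$. Here $\sigma_j^2=\rho_+/p+\rho_-/m$ for $j\le m$, and $\sigma_j^2=\rho_+/p$ otherwise.

A union bound allows $\beta_j=\sigma_j\sqrt{2\log(16\Lambda p^3)}$. Since $\sum_j\sigma_j^2\le1$, we get $\|\beta\|\le b+C$.

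*Case 2: otherwise.* Rotate $\mathbb R^p$ at random, and split $x_i^+=(v_i,u_i)\in\mathbb R^m\times\mathbb R^{p-m}$. Then

$$\mathbb E\|v_i\pm x_i^-\|^2\le s_1^2:=\frac mp\rho_++\rho_-,\qquad\mathbb E\|u_i\|^2\le s_2^2:=\Big(1-\frac mp\Big)\rho_+ ,$$

and $s_1^2+s_2^2\le1$. In this case $b^2$ and $\log n$ are at most $C\log^2p$. By concentration, some rotation gives $\|v_i\pm x_i^-\|\le s_1+1/b$ and $\|u_i\|\le s_2+1/b$ for all $i$.

Apply Theorem 2.4, with $4\Lambda b^2$ in place of $\Lambda$, to the $2n$ vectors $(v_i\pm x_i^-)/(s_1+1/b)$. Use the resulting basis for both $v_i$ and $x_i^-$. By (S),

$$|v_i(j)|+|x_i^-(j)|\le(s_1+1/b)(b+C)/\sqrt m .$$

In the same way, we obtain $|u_i(j)|\le(s_2+1/b)(b+C)/\sqrt{p-m}$. A space of dimension zero is skipped. Hence $\|\beta\|\le(1+2/b)(b+C)\le b+C$. ∎

Now let $m\le K/2$, so that $m\le p+1$. If $m=p+1$, label one negative coordinate by $0$ and set it aside. Apply Lemma B.2 to the remaining coordinates of $x_i/\sqrt\rho$, rescale, and put $\beta_0=\sqrt\rho$.

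The hypothesis of part (a) gives $\|\beta\|+2\sqrt\rho\le1$. By Lemma B.1, the vectors $t_i=H(1,x_i^+)$ satisfy

$$t_i(j)\ge|x_i^-(j)|\qquad\text{for all }i\text{ and }0\le j\le p, \tag{B.1}$$

where absent coordinates are read as zero. Also $\Omega(i,l)=t_i't_l-(x_i^-)'x_l^-$.

For each of the $m$ negative coordinates $j$, give $Z$ the two columns with entries $(t_i(j)\pm x_i^-(j))/\sqrt2$, and give $P$ the block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This is the pairing used in [7]. For each other $j$, use the column with entries $t_i(j)$ and the block $(1)$. There are $q+m=K$ non-negative columns, and $\Omega=ZPZ'$. ∎

### B.2 Part (b)

**Lemma B.3** *Suppose $\|x_i^+\|\le s$, $|x_i^+(j)|\le\alpha_j$ and $|x_i^-(k)|\le\gamma_k$ for all $i,j,k$, where $s>0$ and all $\gamma_k>0$. Then $\Omega$ is solvable if*

$$2s+\|\alpha\|+3\|\gamma\|+3\|\gamma\|_1/\sqrt q\le1. \tag{B.2}$$

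**Proof.** Partition the negative coordinates into $q$ possibly empty sets $B_0,\dots,B_p$, and let $\Gamma_j=\sum_{k\in B_j}\gamma_k$. Averaging over uniformly random assignments shows that some partition has

$$\sum_j\Gamma_j^2\le\|\gamma\|^2+\|\gamma\|_1^2/q .$$

Apply Lemma B.1 with $\beta_j=\alpha_j+3\Gamma_j$, where $\alpha_0=0$. It gives $t_i(j)\ge3\Gamma_j$.

Fix $j$ with $B_j\ne\emptyset$. Let $y_i$ and $\bar\gamma$ be the restrictions of $x_i^-$ and $\gamma$ to $B_j$. Consider the simplex with vertices

$$v_0=-\bar\gamma,\qquad v_k=-\bar\gamma+2\Gamma_je_k\quad(k\in B_j).$$

It contains the box $\{y:|y(k)|\le\gamma_k\}$, and its vertices have norm at most $3\Gamma_j$. The point $3\Gamma_jy_i/t_i(j)$ lies in this box. So $(t_i(j),y_i)$ is a non-negative combination of the $|B_j|+1$ vectors $(3\Gamma_j,v_k)$.

Let $z_i$ be the vector of coefficients. Then

$$t_i(j)t_l(j)-y_i'y_l=z_i'P_jz_l,\qquad P_j(k,k')=9\Gamma_j^2-v_k'v_{k'}\ge0 .$$

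If $B_j$ is empty, use the single column with entries $t_i(j)\ge0$. Summing over $j$ factorizes $\Omega$ with $\sum_j(|B_j|+1)=K$ columns. ∎

To prove part (b), apply Theorem 2.4 separately to the $x_i^+/\sqrt\rho$ and to the $x_i^-/\sqrt\rho$. We may then take $s=\sqrt\rho$ and $\|\alpha\|,\|\gamma\|\le Cb\sqrt\rho$. Since $\|\gamma\|_1\le\sqrt m\,\|\gamma\|$, the left side of (B.2) is at most $Cb\sqrt{\rho K/q}$. This is at most 1 when $c$ is small. ∎

## C Two lemmas for the converse results

**Lemma C.1** *Let $\Omega$ have the form (2.3) with deterministic $g_i$, where $[\mathbf 1,G]$ has rank $K$. Suppose the convex hull of the $g_i$ contains the centered ball of radius $R>0$ in the coordinate subspace $\mathbb R^{\mathcal I}$, for some $\mathcal I\subset\{1,\dots,K-1\}$.*

*(a) If $\Omega=Z_1Z_2'$, where the columns of $Z_1,Z_2$ are non-negative and lie in the column space of $\Omega$, then $R^2\sum_{k\in\mathcal I}|\mu_k|\le1$.*

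*(b) If $\mathcal I$ contains all coordinates and $\Omega$ is solvable, then $R^2S^*\le1$.*

The column space condition is automatic when $Z_1,Z_2$ have $K$ columns, and also when $Z_1=Z_2$. Part (a) is a form of the classical inequality between the inradius and circumradius of a simplex.

**Proof.** We may take all $\theta_i=1$.

(a) The $l$-th columns of $Z_1$ and $Z_2$ have entries $a_l+w_l'g_i$ and $\tilde a_l+\tilde w_l'g_i$. These affine functions are non-negative on the ball. So $a_l\ge R\|w_l^{\mathcal I}\|$ and $\tilde a_l\ge R\|\tilde w_l^{\mathcal I}\|$, where the superscript denotes restriction.

Since $[\mathbf 1,G]$ has full rank, $\sum_la_l\tilde a_l=1$ and $\sum_lw_l\tilde w_l'=M$. Therefore

$$\sum_{k\in\mathcal I}|\mu_k|\le\sum_l\|w_l^{\mathcal I}\|\,\|\tilde w_l^{\mathcal I}\|\le R^{-2}.$$

(b) Write $Z=[\mathbf 1,G]F'$, where $F$ is invertible with rows $(a_l,w_l')$. Then $F'PF=\mathrm{diag}(1,M)$ and $a_l\ge R\|w_l\|$. In particular, $P$ is symmetric and non-singular, $a>0$, and $a'Pa=1$. The vector $y=Pa$ is therefore positive.

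Put $\Delta=\mathrm{diag}(\sqrt{a_l/y_l})$ and $T=\Delta P\Delta$. The non-negative matrix $T$ fixes the positive vector $(\sqrt{a_ly_l})_l$, so $\|T\|=1$. It has $q$ positive eigenvalues and non-negative trace. Its negative part $T_-\succeq0$ thus has $\mathrm{tr}\,T_-\le q$.

Let $W$ consist of the columns of $F$ that correspond to negative $\mu_k$, and let $U=\Delta^{-1}W$. Then

$$\|U\|_F^2\le\sum_l\frac{y_l}{a_l}\|w_l\|^2\le R^{-2},\qquad U'T_-U\succeq-U'TU=\mathrm{diag}(|\mu_k|:\mu_k<0).$$

Writing $\|\cdot\|_*$ for the nuclear norm, we conclude that

$$\sum_{\mu_k<0}\sqrt{|\mu_k|}\le\|T_-^{1/2}U\|_*\le\sqrt{\mathrm{tr}\,T_-}\;\|U\|_F\le\sqrt q/R .\qquad∎$$

The second lemma is known in other forms [4, 12]. We include a short proof.

**Lemma C.2** *Fix $\eta\in(0,1)$. The convex hull of $N$ independent $N(0,I_k)$ vectors contains the centered ball of radius $R=\sqrt{2(1-\eta)\log(N/k)}$ with probability tending to 1 as $N/k\to\infty$, uniformly in $k$.*

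**Proof.** It suffices that every half-space $\{g:u'g\ge R\}$ with $\|u\|=1$ contains a sample point. For large $\alpha=N/k$, each has probability greater than $\delta=\alpha^{-1+\eta/2}$.

Half-spaces in $\mathbb R^k$ have VC dimension $v=k+1$. By the $\epsilon$-net theorem [1], when $N\ge\max\{v,8/\delta\}$, the sample misses some half-space of probability greater than $\delta$ with probability at most $2(2eN/v)^v2^{-\delta N/2}$. This is at most

$$2\exp\big(2k\log(2e\alpha)-k\alpha^{\eta/2}/3\big),$$

which tends to 0 uniformly in $k$. ∎

## D Proof of Theorem 2.2

Parts (b) and (c) follow from Lemmas C.1 and C.2, with $k=K-1$, $N=n$ and $\eta$ so small that $(1-\eta)(1+\epsilon)>1$.

For part (a), put $x_i=|M|^{1/2}g_i$, and split the coordinates by the signs of the $\mu_k$. First let $m\le K/2$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $K_e\ge\log^2n$.* Let $\bar\mu=\max_k|\mu_k|$. With probability at least $1-2/n$,

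$$\|x_i^\pm\|\le(\mathbb E\|x_i^\pm\|^2)^{1/2}+2\sqrt{\bar\mu\log n}\qquad\text{for all }i .$$

Here $\bar\mu\log n\le S/\log n$. Also $\|G\|\le3\sqrt n$ with probability tending to 1. On these events the representation has type

$$\rho=S\big(1+3/\sqrt{\log n}\big)^2,\qquad\Lambda=9n/K_e .$$

By (2.4), $\log\Lambda=(1+o(1))\log(n/K)\to\infty$. So Theorem 2.1(a) applies for large $n$.

*Case 2: $K_e<\log^2n$.* Now (2.4) gives $\log K=o(\log n)$. Let $M_+$ be the positive block of $M$. Let $\nu\in\mathbb R^q$ list the $|\mu_k|$ with $\mu_k<0$, padded with zeros.

The eigenvalues of $D_0=\mathrm{diag}(S,-M_+)$ majorize $\nu$. Indeed, their partial sums in decreasing order are all at least $\sum_j\nu_j$, with equality for the full sum.

Horn's theorem [5] says that any vector majorized by the spectrum of a symmetric matrix is the diagonal of an orthogonal conjugate. Choose an orthogonal $H$ such that $HD_0H'$ has diagonal $\nu$. Write its rows as $(a_j,h_j')$, with signs chosen so that $a_j\ge0$. Then

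$$Sa_j^2=h_j'M_+h_j+\nu_j .$$

With $t_i=H(1,x_i^+)$, the variable $t_i(j)\pm x_i^-(j)$ therefore has law $N(a_j,Sa_j^2)$. So (B.1) fails with probability at most

$$2nKe^{-1/(2S)}\le2nK(K/n)^{1/(1-\epsilon)}\to0 .$$

The construction following (B.1) gives the factorization.

Finally, let $m$ be arbitrary. Consider the $2n$ points $x_i$ and $(x_i^+,-x_i^-)$, and treat all their coordinates as positive. Both cases above still apply. In Case 1, $\Lambda$ doubles, and Case 2 uses only the law of each single point.

The corresponding $2n\times2n$ matrix thus equals $ZZ'$, where $Z\ge0$ has $K$ columns. Its off-diagonal block has entries $\Omega(i,j)/(\theta_i\theta_j)$. This gives $Z_1$ and $Z_2$. ∎

## E Proof of Theorem 2.3

**Sufficiency.** Let $\max_i\|x_i\|^2\le\rho$. We bound the left side of (B.2), with $s=\sqrt\rho$.

If $\log n\ge K$, take all $\alpha_j=\gamma_k=\sqrt\rho$. The left side is at most $CK\sqrt{\rho/q}$. This is the required bound, since $\log(n/K)\ge K/2$.

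Now let $\log n<K$. Theorem 2.4 with $\Lambda=n$ gives $\|\alpha\|\le C\sqrt{\rho\log n}$.

For the negative part, diagonalize $\sum_ix_i^-(x_i^-)'$ with eigenvalues in decreasing order. The $k$-th eigenvalue is at most $n\rho/k$. Divide the $m$ coordinates into the group $k\le q$ and the groups $k_l<k\le2k_l$, where $k_l=2^lq<m$ and $l\ge0$.

Apply Theorem 2.4 within each group, with $\Lambda=n$ in the first and $\Lambda=n/k_l$ in the others. The contributions of the groups to $\|\gamma\|+\|\gamma\|_1/\sqrt q$ add up to at most

$$C\sqrt{\rho\log n}+C\sum_l\sqrt{\rho\,(k_l/q)\log(en/k_l)}\le C\sqrt{\rho\log n}+C\sqrt{\rho\,(K/q)\log(n/K)} .$$

The last step uses $n\ge2K$, the geometric growth of the $k_l\le K$, and $\log(en/k_l)\le\log(en/K)\,(1+\log(K/k_l))$. Lemma B.3 now gives the upper bound on $1/\rho^*$.

**Necessity.** For $N\ge2k$, there are $N$ points in the unit ball of $\mathbb R^k$ whose convex hull contains a centered ball of radius $h$, with

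$$kh^2\ge c\min\{k,\log(N/k)\}. \tag{E.1}$$

If $N/k$ is below a large constant, use the points $\pm e_j$, with repetitions. Otherwise, use Lemma C.2 and divide the points by $\sqrt k+2\sqrt{\log N}$. This number bounds all their norms with probability at least $1-1/N$. Then (E.1) follows from $\log N\le k+\log(N/k)$.

If $N/k\to\infty$ and $k/\log N\to\infty$, the same construction gives

$$kh^2\ge(2-o(1))\log(N/k). \tag{E.2}$$

Fix $\rho<\rho^*$, and take all $|\mu_k|=\rho$, with $m$ of the $\mu_k$ negative. Every rank-$K$ matrix (2.3) built from points in the unit ball is then solvable. We use two configurations.

First take $k=K-1$ and $N=n$. Lemma C.1 gives

$$1/\rho\ge h^2\max\{K-1,\,m^2/q\}\ge h^2K^2/(4q)\ge c\,(K/q)\min\{K,\log(n/K)\}.$$

Next take $k=\min\{K-1,\lceil\log^2n\rceil\}$ and $N=n-(K-1-k)$. Then $N\ge\max\{2k,n/2\}$. Place the $N$ points in a $k$-dimensional coordinate subspace. Add the remaining $K-1-k$ standard basis vectors to obtain rank $K$. Lemma C.1(a) gives

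$$1/\rho\ge kh^2\ge c\min\{K,\log n\}.$$

Letting $\rho\uparrow\rho^*$ proves the lower bound on $1/\rho^*$.

If $K/\log n\to\infty$, then (E.2) applies to the second configuration, and gives $1/\rho^*\ge(2-o(1))\log n$. For $m=0$, Theorem 2.1(a) with $\Lambda=n$ gives the matching bound $1/\rho^*\le(\sqrt{2\log n}+C)^2$. ∎
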